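\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,semicolon]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\wk}{\mathrm{wk}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ws}{\mathrm{w2s}}
\newcommand{\es}{\mathrm{es}}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\ph}{p_{\mathrm h}}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\Se}{\mathcal S_{\mathrm e}}
\newcommand{\Sh}{\mathcal S_{\mathrm h}}
\newcommand{\Sbo}{\mathcal S_{\mathrm b}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Weak-to-Strong Generalization\\ through Feature Learning}
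\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{weak-to-strong generalization}, a student becomes more accurate than the teacher that labeled its data. Oh, Song and Yun (2025) established this effect for a linear CNN teacher and a two-layer ReLU CNN student, and located the transition between benign and harmful overfitting. We give a short, self-contained proof. One induction shows that the reciprocal of every loss derivative grows linearly in time. The benign bound then follows from Jensen's inequality, and the harmful bound from the fact that the odd part of the student is linear. The conclusions hold without a time horizon, and the same estimates give the companion theorems on the teacher and on early stopping. We address two discrepancies between the original statement and its proof. The dimension must be quadratic in the sample size for either proof to apply. Also, the printed benign bound is false for the largest permitted initializations; we prove a corrected bound that reduces to it whenever the original argument is valid.
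\end{abstract}

\section{Introduction}

Capable models often have to learn from supervisors that are less capable than they are. \citet{burns2024} found experimentally that such a student can surpass its supervisor. Explanations have since been given in abstract frameworks \citep{lang2024,charikar2024,shin2025}, for linear and random feature models \citep{wu2025,medvedev2025,oliveira2026}, and for two-layer networks learning a reward model \citep{awano2026}.

\citet{oh2025}, cited below as OSY, analyze a ReLU convolutional network trained by gradient descent on the labels of a linear one. Their main result, Theorem~3.4, concerns scarce data. The student fits every label, including the wrong ones, and one signal-to-noise quantity decides whether it generalizes. The proof extends the method of \citet{cao2022} and \citet{kou2023a}. It expands the filters into five families of coefficients and controls them by a simultaneous induction on eight properties. It then uses a comparison lemma of \citet{meng2024}, Gaussian concentration for Lipschitz functions, and a total variation estimate for shifted Gaussians.

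Several ideas in this literature are also essential here. Comparing the loss derivatives of different samples goes back to \citet{chatterji2021}; see \citet{frei2022} and \citet{xu2023} for benign overfitting in networks. \citet{kou2023a} show that a filter stays active on noise patches of its own class. Closest to our induction is \citet{kou2023b}. For fully connected networks on nearly orthogonal data, they show that each margin increases in proportion to its own loss derivative, and deduce logarithmic margins and a $\Theta(1/t)$ loss. Their analysis includes a coefficient decomposition and a separate pairwise comparison of margins, and does not treat test error. Among other approaches, \citet{karhadkar2024} use approximate margin maximization for leaky ReLU and the hinge loss, and \citet{xiang2026} study filter alignment under gradient flow without bounding test error. We know of no other proof of the theorem of OSY. This leads us to ask:
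\begin{center}
\emph{How much of the training trajectory must be tracked to prove weak-to-strong generalization?}
\end{center}

\subsection{Summary of Contributions}
It is enough to track the size of the loss derivatives and the number of active filters.
\begin{itemize}[leftmargin=*]
\item We prove the transition between benign and harmful overfitting (Theorem~\ref{thm:scarce}) with no coefficient decomposition, no pairwise comparison of margins, and none of the three auxiliary tools above. The proof consists of Appendices~\ref{app:prelim} and~\ref{app:scarce}. It imports only elementary tail bounds and the singular value bound for a Gaussian matrix.
\item The result holds at all late times, and the harmful overfitting bound improves from $0.12\ph$ to $0.24\ph$.
\item The other two theorems of OSY follow in a few lines each (Theorems~\ref{thm:weak} and~\ref{thm:abundant}).
\item We make explicit two requirements, on the dimension and on the initialization, that the original proof uses but its printed conditions omit (Section~\ref{sec:results}). A counterexample shows that the second omission makes the printed benign bound false (Proposition~\ref{prop:counter}).
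\end{itemize}

\section{Problem Setting}
The model is that of OSY. We write $n$ for their $n_\st$.

\subsection{Data Distribution}
Fix nonzero orthogonal vectors $\mu_1,\mu_{-1},\nu_1,\nu_{-1}\in\mathbb R^d$ with $\|\mu_{\pm1}\|=\|\mu\|$ and $\|\nu_{\pm1}\|=\|\nu\|$. Let $\Pi$ be the projection onto the orthogonal complement of their span. The \emph{signals of class $y$} are the \emph{easy} signal $\mu_y$ and the \emph{hard} signals $\pm\nu_y$.

\begin{definition}
A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and three patches $X=(x^{(1)},x^{(2)},x^{(3)})$ in random order. One patch is an independent noise vector $\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. The other two are
\[
(\mu_y,\mu_y),\qquad(\pm\nu_y,\pm\nu_y),\qquad\text{or}\qquad(\mu_y,\pm\nu_y),
\]
with probabilities $\pe$, $\ph$, $\pb$ respectively, and with independent uniform signs. We denote these three cases by $\Se$, $\Sh$, $\Sbo$.
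\end{definition}

\subsection{Neural Network Architecture}
\begin{definition}[Weak and Strong Models]
Let $\sigma(u)=\max\{u,0\}$. The weak model has one filter $w$, and the strong model has filters $W=(w_{s,r})_{s\in\{\pm1\},r\in[m]}$:
\[
f_\wk(w,X)=\sum_{p=1}^3\ip{w,x^{(p)}},\qquad
f_\st(W,X)=\sum_{p=1}^3\phi(x^{(p)}),\qquad
\phi(x)=\frac1m\sum_{s,r}s\,\sigma(\ip{w_{s,r},x}).
\]
\end{definition}
By symmetry, a weak model does no better than a coin toss on $\Sh$. The error to beat is therefore $\ph/2$.

\subsection{Training Scenario}
Both models run gradient descent with step size $\eta$ on the average logistic loss, where $\ell(z)=\log(1+e^{-z})$. We call the two training losses $L_\wk$ and $L_\st$, and put $g(z)=-\ell'(z)=1/(1+e^z)$.

The weak model starts at $w^{(0)}=0$ and uses $n_\wk$ independent samples with their true labels. A teacher $w^*$ is then fixed. The strong model receives $n$ fresh samples $(X_i,y_i)$, with noise patches $\xi_i$, but sees only the labels $\hat y_i=\operatorname{sign}f_\wk(w^*,X_i)\in\{\pm1\}$. Its filters start as independent $\mathcal N(0,\sigma_0^2I_d)$ vectors and follow
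\begin{equation}\label{eq:update}
w_{s,r}^{(t+1)}=w_{s,r}^{(t)}+\frac{s\eta}{mn}\sum_{i=1}^n\hat y_i\,g_i^{(t)}\sum_{p=1}^3\mathbf 1\big[\ip{w_{s,r}^{(t)},x_i^{(p)}}>0\big]\,x_i^{(p)}.
\end{equation}
Here $g_i^{(t)}=g(z_i^{(t)})$, and $z_i^{(t)}=\hat y_if_\st(W^{(t)},X_i)$ is the $i$-th margin. A filter $w$ is \emph{active} on $x$ if $\ip{w,x}>0$. The test error is
\[
\mathrm{err}(t)=\PP_{(X,y)\sim\mathcal D}\big[yf_\st(W^{(t)},X)<0\big].
\]

\section{Provable Weak-to-Strong Generalization}\label{sec:results}

For a signal $v$, let $q_v=2\pe+\pb$ if $v$ is easy and $q_v=\pb$ if it is hard. Define
\[
\gamma=\frac{\eta\sigma_p^2d}{mn},\qquad
\kappa_v=\frac{nq_v\|v\|^2}{\sigma_p^2d},\qquad
R_v=\frac{\kappa_v^2d}{n}=\frac{nq_v^2\|v\|^4}{\sigma_p^4d}.
\]
The subscripts $\mu$ and $\nu$ denote the easy and hard values. The number $\gamma$ is the effective step size, and $\kappa_v$ compares the speed of learning $v$ with that of memorizing a noise patch.

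\begin{condition}\label{cond}
For a failure probability $\delta\in(0,1)$ and a large absolute constant $C$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $d\ge Cn^2$.\label{A1}
\item $n\ge C\pb^{-2}\log(C/\delta)$ and $m\ge C\log(Cn/\delta)$.\label{A2}
\item $0<\sigma_0\max\{\|\mu\|,\|\nu\|,\sigma_p\sqrt d\}\le C^{-1}\min\{\kappa_\nu,\kappa_\mu^{-1}\}\,(\log(Cmn/\delta))^{-1/2}$.\label{A3}
\item $\gamma\le1/C$.\label{A4}
\item $\kappa_\mu\ge C\kappa_\nu$.\label{A5}
\item $\pb\ge C\ph$.\label{A6}
\end{enumerate}
\end{condition}

Conditions \ref{A2}--\ref{A6} are implied by (C2)--(C6) of OSY, in the same order. Condition~\ref{A1} needs comment. With $T^*$ denoting their polynomial time horizon, their (C1) is printed as $d\ge Cn\log(Cn/\delta)(\log T^*)^2$ for the student. Their proof, however, relies throughout on the inequality
\[
\beta_\st\log T^*\le\tfrac1{100},\qquad\text{where }\ \beta_\st=4C_\st\,n\sqrt{\log(C_\st n/\delta)/d}
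\]
and $C_\st$ is a constant (OSY, Appendix~A.2.3). This says that $d=\Omega(n^2\log(n/\delta)(\log T^*)^2)$. The square does appear in their condition for $n_\wk$ and in \citet{kou2023a}, so we read its absence as a misprint. Condition~\ref{A1} is this requirement with the logarithms removed. Neither proof covers $d\ll n^2$.

\subsection{Data-Scarce Regime}
\begin{condition}[Data-Scarce Regime]\label{cond:scarce}
Condition~\ref{cond} holds and $\kappa_\mu\le1/C$.
\end{condition}
OSY assume the stronger bound $\kappa_\mu\le1/(C\log T^*)$. We begin with the teacher.

\begin{theorem}[Weak Model Training]\label{thm:weak}
In this statement, replace $(n,m)$ by $(n_\wk,1)$ in all quantities. Assume \ref{A1}, the first part of \ref{A2}, \ref{A4}--\ref{A6}, and $\kappa_\mu\le1/C$. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$ and $t\ge18/(\gamma\varepsilon)$:
\begin{enumerate}[leftmargin=*]
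\item $L_\wk(w^{(t)})<\varepsilon$.
\item $\PP[yf_\wk(w^{(t)},X)\le0\mid\mathcal S]\le\exp(-R_\mu/C_1)$ for each $\mathcal S\in\{\Se,\Sbo\}$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:weak}. Call a teacher \emph{reliable} if its error is at most $1/C$ on each of $\Se$ and $\Sbo$. Under (C5) of OSY the exponent above diverges, so the trained teacher is reliable. Reliability is all we use about $w^*$. OSY state their teacher bound on $\Se\cup\Sbo$, but their Lemma~A.4 also uses it on each part separately.

To state the main theorem, define for $H>0$
\begin{equation}\label{eq:bound}
\mathcal E(H)=(\pe+\pb)\exp\Big(-\frac{R_\mu}{C_3\Gamma(H)}\Big)+\ph\exp\Big(-\frac{R_\nu}{C_3\Gamma(H)}\Big),
\qquad\Gamma(H)=1+\frac{\sigma_0^2\sigma_p^2d^2}{nH^2}.
\end{equation}

\begin{theorem}[Weak-to-Strong Training, Data-Scarce Regime]\label{thm:scarce}
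Assume Condition~\ref{cond:scarce} and let the teacher be reliable. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$ and all
\[
t\ge T_\ws:=\lceil18/(\gamma\varepsilon)\rceil=O(\eta^{-1}\varepsilon^{-1}mnd^{-1}\sigma_p^{-2}),
\]
the following hold.
\begin{enumerate}[leftmargin=*]
\item $L_\st(W^{(t)})<\varepsilon$.
\item (Benign Overfitting) If $R_\nu\ge C_2$, then $\mathrm{err}(t)\le\mathcal E(\log(\gamma t))$.
\item (Harmful Overfitting) If $R_\nu\le C_4$, then $\mathrm{err}(t)\ge0.24\,\ph$.
\end{enumerate}
One may take $C_2=C_3=10^9$ and $C_4=10^{-11}$.
\end{theorem}

The proof is in Appendix~\ref{app:scarce}. The benign bound printed by OSY is \eqref{eq:bound} without $\Gamma$. We recover it, with $C_3$ doubled, whenever
\begin{equation}\label{eq:smallinit}
\sigma_0\sigma_pd\le\sqrt n\,\log(\gamma t).
\end{equation}
Up to a constant, \eqref{eq:smallinit} is what the last step of their Lemma~C.4 needs in order to absorb the initial weights into the learned ones. \citet{kou2023a} assume a stronger form of it. It follows from \ref{A3} when $R_\nu\le C^2\log(Cmn/\delta)\log^2(\gamma t)$, which includes the neighborhood of the transition. For larger $R_\nu$ it can fail, and then no proof can simply drop $\Gamma$.

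\begin{proposition}\label{prop:counter}
There is a sequence of parameters, indexed by $k\to\infty$, that satisfies both Condition~3.2 of OSY and our Condition~\ref{cond:scarce} with $\delta=1/4$ and $R_\mu\ge R_\nu=k^5$, and has the following property. For any reliable teacher, with probability at least $3/4-o(1)$,
\[
\mathrm{err}(t)\ge\exp\big(-O(k^3\log^2k)\big)\qquad\text{for all }t\in[T_\ws,T^*].
\]
\end{proposition}
Without $\Gamma$, the benign bound would give $\mathrm{err}(t)\le\exp(-k^5/C_3)$ with probability at least $3/4$, a contradiction. The proposition is proved in Appendix~\ref{app:counter}.

\subsection{Data-Abundant Regime}
\begin{condition}[Data-Abundant Regime]\label{cond:abundant}
Condition~\ref{cond} holds, $\kappa_\nu\ge C$, and $\gamma\kappa_\mu\le1/C$.
\end{condition}
OSY assume $\kappa_\nu\ge C\log T^*$. The product $\gamma\kappa_\mu=\eta q_\mu\|\mu\|^2/m$ does not depend on $n$, so the last requirement is automatic if the teacher is trained as in Theorem~\ref{thm:weak}. OSY use a step size bound of the same form in their Appendix~A.2.3.

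\begin{theorem}[Weak-to-Strong Training, Data-Abundant Regime]\label{thm:abundant}
Assume Condition~\ref{cond:abundant} and let the teacher be reliable. Put $T_\es=\lceil1/(10\gamma\kappa_\mu)\rceil=O(\eta^{-1}mq_\mu^{-1}\|\mu\|^{-2})$. With probability at least $1-\delta$:
\begin{enumerate}[leftmargin=*]
\item Every training sample receives its true label: $y_if_\st(W^{(T_\es)},X_i)>0$ for all $i$.
\item $\mathrm{err}(T_\es)\le\mathcal E(\gamma T_\es)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:abundant}. This gives the bound in Theorem~3.6 of OSY when $\Gamma(\gamma T_\es)=O(1)$, which is what the last step of their Lemma~D.5 requires.

\section{Key Theoretical Insights}

\paragraph{The convergence rate serves as the induction hypothesis.}
Suppose all $g_i^{(t)}$ lie within a fixed factor of each other. When data are scarce, each margin is then driven by its own noise patch, so $z_i^{(t+1)}-z_i^{(t)}=\Theta(\gamma g_i^{(t)})$, as in \citet{kou2023b}. Since $1/g(z)=1+e^z$, this becomes
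\[
1/g_i^{(t+1)}-1/g_i^{(t)}=\Theta(\gamma).
\]
The constants here do not depend on the factor we assumed. All the numbers $1/g_i^{(t)}$ therefore stay between the same two linear functions of $t$, which closes the induction and also bounds the loss. Error terms are compared with the current step and never accumulated, so no time horizon is needed.

\paragraph{One sum controls the test error.}
Let $H$ be $\gamma$ times the sum, over past steps, of the common size of the loss derivatives. Most occurrences of each signal $v$ carry a correct label, so the response to $v$ has order $\kappa_vH$. The learned response to fresh noise has scale $H\sqrt{n/d}$. The ratio of the two is $\sqrt{R_v}$, in both regimes.

\paragraph{The odd part of the student is linear.}
The standard identity $\sigma(u)-\sigma(-u)=u$ shows that $\phi(\xi)-\phi(-\xi)$ is exactly Gaussian. Memorization forces its variance to be large, which gives harmful overfitting. \citet{kou2023a} and OSY also reflect $\xi$, but combine the reflection with a shift and a total variation bound. The reflection alone suffices.

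\section{Conclusion}
The transition found by OSY follows from a one-step estimate for the filters and one induction on the loss derivatives. The same estimates cover the teacher and early stopping, and show how the initialization enters the test error.

\paragraph{Limitation and Future Work.}
Like the original proof, ours needs a diagonally dominant Gram matrix of noise patches. We do not settle whether the theorem holds for $d\ll n^2$, as the literal text of (C1) would allow. The results of \citet{karhadkar2024} for a related model suggest that it may. We have not optimized the constants or the factor $\Gamma$.

\appendix

\section{Proof Preliminaries}\label{app:prelim}

\paragraph{Notation.}
Divide all patches by $\sigma_p\sqrt d$, multiply all filters and $\sigma_0$ by $\sigma_p\sqrt d$, and multiply $\eta$ by $\sigma_p^2d$. This preserves the outputs during training, the conditions, and $\gamma,\kappa_v,R_v,\Gamma$. We may thus assume
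\[
\sigma_p^2d=1,\qquad\gamma=\eta/(mn),\qquad\kappa_v=nq_v\|v\|^2.
\]
Put $\zeta=10^{-6}$ and $\alpha=\zeta\min\{\kappa_\nu,\kappa_\mu^{-1}\}$, and take $C$ large in terms of $\zeta$. By \ref{A3} and \ref{A5}, $\sigma_0\le\alpha\le\zeta$. We write $\phi_t$ for $\phi$ at time $t$, and $\Delta$ for the change in one step. Since $\phi_t(x)$ is a difference of two averages of nonnegative numbers,
\begin{equation}\label{eq:max}
|\phi_t(x)|\le\max_{s,r}|\ip{w_{s,r}^{(t)},x}|.
\end{equation}
Step $t$ is \emph{balanced at level $h$} if $h/100\le g_i^{(t)}\le h$ for all $i$.

\subsection{Properties of Data Sampling and Model Initialization}
Let $N_v$ count the training patches equal to the signal $v$. Let $N_v^-$ count those among them that belong to samples with $\hat y_i\ne y_i$.

\begin{lemma}\label{lem:event}
Under Condition~\ref{cond} and with a reliable teacher, the following hold with probability at least $1-\delta$.
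\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $\sum_j\big|\ip{\xi_i,\xi_j}-\mathbf 1[i=j]\big|\le\zeta$ for every $i$.\label{E1}
\item $\kappa_v/5\le N_v\|v\|^2\le\kappa_v$ and $N_v^-\|v\|^2\le\zeta\kappa_v$ for every signal $v$.\label{E2}
\item For each $s$, and each $x$ that is a signal or one of the $\xi_i$, at least $m/3$ of the filters $w_{s,r}^{(0)}$ are active on $x$, and $\max_r|\ip{w_{s,r}^{(0)},x}|\le\alpha$.\label{E3}
\item $\frac1m\sum_r\|w_{s,r}^{(0)}\|\le2\sigma_0\sqrt d$ for each $s$.\label{E4}
\end{enumerate}
Properties \ref{E1} and \ref{E2} use only \ref{A1}, \ref{A6} and the first part of \ref{A2}, and hold for true labels as well.
\end{lemma}

\begin{proof}
\ref{E1}: The singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ \citep[Corollary~5.35]{vershynin2012}. Take $N=d-4$ and $u=\sqrt n$. The Gram matrix $G$ of the $\xi_i$ then satisfies $\|G-I\|_{\mathrm{op}}\le5\sqrt{n/d}$. By Cauchy--Schwarz, each row of $G-I$ has $\ell_1$ norm at most $5n/\sqrt d\le\zeta$.

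\ref{E2}: We have $\EE N_v=nq_v/2$ for easy $v$, and $\EE N_v=n(\pb+2\ph)/4\in[nq_v/4,nq_v/2]$ for hard $v$. Reliability gives $\EE N_v^-\le nq_v/C$ in the first case and $\EE N_v^-\le n(\pb/C+2\ph)\le3nq_v/C$ in the second. Each count is a sum of $n$ independent variables in $[0,2]$. By Hoeffding's inequality, it lies within $\zeta n\pb/2\le\zeta nq_v/2$ of its mean, except with probability $2e^{-\zeta^2n\pb^2/8}$.

\ref{E3}: Condition on data satisfying \ref{E1}, and fix one of the $2(n+6)$ pairs $(s,x)$. The $m$ inner products are independent $\mathcal N(0,\sigma_0^2\|x\|^2)$ variables, with $\|x\|\le2\max\{\|\mu\|,\|\nu\|,1\}$. Fewer than $m/3$ are positive with probability at most $e^{-m/18}$. By \ref{A3}, each exceeds $\alpha$ in absolute value with probability at most $2(Cmn/\delta)^{-\zeta^2C^2/8}$.

\ref{E4}: Use Cauchy--Schwarz and $\PP[\chi^2_{md}>4md]\le e^{-md/2}$.

By \ref{A2}, the failure probabilities sum to at most $\delta$.
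\end{proof}

From now on we work on this event. Expanding the square and using \ref{E1} gives, for all real $c_1,\dots,c_n$,
\begin{equation}\label{eq:norm}
\Big\|\sum_ic_i\xi_i\Big\|\le2\sqrt n\,\max_i|c_i|.
\end{equation}

\subsection{Technical Lemma}
\begin{lemma}\label{lem:scalar}
Let $0<\gamma\le1/3$, $h_t=12/(18+\gamma t)$, and $I_t=\{z:h_t/100\le g(z)\le h_t\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $|z|\le\log2$, then $z\in I_0$.
\item If $z\in I_t$ and $\gamma g(z)/4\le z'-z\le3\gamma g(z)$, then $z'\in I_{t+1}$.
\item If $z\in I_t$ and $t\ge18/(\gamma\varepsilon)$, then $\ell(z)<\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $g(z)\in[1/3,2/3]$ and $h_0=2/3$. In (ii), $e^zg(z)=1-g(z)\in[1/3,1]$. Since $u\le e^u-1\le2u$ on $[0,1]$,
\[
\frac1{g(z')}-\frac1{g(z)}=e^z\big(e^{z'-z}-1\big)\in\Big[\frac\gamma{12},\,6\gamma\Big].
\]
Meanwhile $1/h_t$ increases by $\gamma/12$, and $100/h_t$ by more than $6\gamma$. In (iii), $\ell(z)\le e^{-z}\le(1/h_t-1)^{-1}<12/(\gamma t)$.
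\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
Here $n=n_\wk$, $m=1$, $z_i^{(t)}=y_if_\wk(w^{(t)},X_i)$, and $\Delta w=\gamma\sum_{i,p}y_ig_i^{(t)}x_i^{(p)}$. Suppose step $t$ is balanced at level $h_t$. Then \ref{E1}, \ref{E2} and \eqref{eq:norm} give, for all $i$, $y$ and signals $v$,
\begin{gather*}
|y_i\ip{\Delta w,\xi_i}-\gamma g_i^{(t)}|\le\zeta\gamma h_t,\qquad
|\ip{\Delta w,v}|\le2\kappa_v\gamma h_t,\\
y\ip{\Delta w,\mu_y}\ge\kappa_\mu\gamma h_t/500,\qquad
\|\Pi\Delta w\|\le2\sqrt n\,\gamma h_t.
\end{gather*}
Since $\kappa_v\le\zeta$, the first line yields $|\Delta z_i-\gamma g_i^{(t)}|\le5\zeta\gamma h_t\le500\zeta\gamma g_i^{(t)}$. Starting from $z_i^{(0)}=0$, Lemma~\ref{lem:scalar} shows that every step is balanced and gives the loss bound.

Now sum the estimates, with $H=\gamma\sum_{\tau<t}h_\tau$. On $\Se$ and on $\Sbo$, the signal patches contribute at least $\kappa_\mu H/500-2\kappa_\nu H\ge\kappa_\mu H/1000$ to $yf_\wk(w^{(t)},X)$. The noise patch contributes a centered Gaussian of variance at most $4H^2n/d$. The conditional error is therefore at most $\exp(-R_\mu/(8\cdot10^6))$.\qed

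\section{Proof of Theorem~\ref{thm:scarce}}\label{app:scarce}
We first show that every step is balanced, then read off the training loss, and finally bound the test error from both sides. Lemmas~\ref{lem:step} and~\ref{lem:test} do not use scarcity.

\subsection{Preserved Properties during Training}

\begin{lemma}\label{lem:step}
Suppose $g_i^{(t)}\le h$ for all $i$, and let $w=w_{s,r}^{(t)}$. For every $i$ and every signal $v$, of class $y$ say:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\big|\ip{\Delta w,\xi_i}-s\hat y_i\gamma g_i^{(t)}\mathbf 1[\ip{w,\xi_i}>0]\big|\le\zeta\gamma h$.
\item $\|\Pi\Delta w\|\le2\sqrt n\,\gamma h$.
\item $|\ip{\Delta w,v}|\le\kappa_v\gamma h$.
\item If the step is balanced at level $h$ and $w$ is active on $v$, then $sy\ip{\Delta w,v}\ge\kappa_v\gamma h/600$.
\end{enumerate}
\end{lemma}
\begin{proof}
In \eqref{eq:update}, each $\xi_j$ has a coefficient of size at most $\gamma h$. Hence (a) follows from \ref{E1} and (b) from \eqref{eq:norm}. Only patches equal to $v$ or $-v$ contribute to $\ip{\Delta w,v}$, and $w$ is active on at most one of these two vectors. So (c) follows from \ref{E2}. For (d), separate the correctly and incorrectly labeled occurrences of $v$:
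\[
sy\ip{\Delta w,v}\ge\gamma h\|v\|^2\Big(\frac{N_v-N_v^-}{100}-N_v^-\Big)\ge\kappa_v\gamma h\Big(\frac1{500}-2\zeta\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:balance}
Under Condition~\ref{cond:scarce}, every step $t\ge0$ is balanced at level $h_t=12/(18+\gamma t)$, and for each $i$ at least $m/3$ of the filters $w_{\hat y_i,r}^{(t)}$ are active on $\xi_i$.
\end{lemma}
\begin{proof}
At $t=0$, both claims follow from \ref{E3} and Lemma~\ref{lem:scalar}(i), since $|z_i^{(0)}|\le3\alpha$ by \eqref{eq:max}. Assume them at time $t$, fix $i$, and write $g_i=g_i^{(t)}$. Because $g_i>\zeta h_t$, Lemma~\ref{lem:step}(a) shows that a filter $w_{\hat y_i,r}^{(t)}$ that is active on $\xi_i$ stays active.

Put $u_{s,r}=\ip{w_{s,r}^{(t)},\xi_i}$. As $\sigma$ is $1$-Lipschitz, Lemma~\ref{lem:step}(a) and (c) show that $\Delta z_i$ differs from
\[
\frac1m\sum_{s,r}s\hat y_i\Big[\sigma\big(u_{s,r}+s\hat y_i\gamma g_i\mathbf 1[u_{s,r}>0]\big)-\sigma(u_{s,r})\Big]
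\]
by at most $(2\zeta+4\kappa_\mu)\gamma h_t\le600\zeta\gamma g_i$. Each of the $2m$ summands lies in $[0,\gamma g_i]$, since $\sigma$ is also nondecreasing. Those with $s=\hat y_i$ and $u_{s,r}>0$ equal $\gamma g_i$, and there are at least $m/3$ of them. Hence
\[
\gamma g_i/4\le\Delta z_i\le3\gamma g_i,
\]
and Lemma~\ref{lem:scalar}(ii) completes the induction.
\end{proof}

\subsection{Convergence of Training Loss}
For $t\ge T_\ws$, Lemmas~\ref{lem:balance} and~\ref{lem:scalar}(iii) give $\ell(z_i^{(t)})<\varepsilon$ for every $i$. This proves part~1.

\subsection{Test Error}
\subsubsection{Test Error Upper Bound}

\begin{lemma}\label{lem:test}
Suppose each step $\tau<t$ is balanced at some level $h_\tau\le1$, and put $H=\gamma\sum_{\tau<t}h_\tau$. If $\max\{\alpha/\kappa_\nu,\gamma\}\le10\zeta H$, then every signal $v$ of class $y$ satisfies
\begin{equation}\label{eq:signal}
\kappa_vH/2000\le y\phi_t(v)\le2\kappa_vH.
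\end{equation}
If in addition $R_\nu\ge C_2$, then $\mathrm{err}(t)\le\mathcal E(H)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}(c), \ref{E3} and \eqref{eq:max}, we have $|\phi_t(v)|\le\alpha+\kappa_vH\le2\kappa_vH$. At least $m/3$ filters with $s=y$ start active on $v$. By Lemma~\ref{lem:step}(d), they stay active and reach $\ip{w_{y,r}^{(t)},v}\ge\kappa_vH/600$. For a filter with $s=-y$, the inner product with $v$ decreases while it is positive, and otherwise rises by at most $\kappa_v\gamma$. It therefore never exceeds $\max\{\alpha,\kappa_v\gamma\}\le10\zeta\kappa_vH$. Thus $y\phi_t(v)\ge\kappa_vH(1/1800-10\zeta)$, which proves \eqref{eq:signal}.

Now condition on the label $y$ and the signal patches of a test sample. Let $v$ be one of these patches, chosen to be easy if possible. By \eqref{eq:signal}, an error requires
\[
U:=\frac1m\sum_r|\ip{w_{-y,r}^{(t)},\xi}|\ge\frac{\kappa_vH}{2000}.
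\]
Write $\ip{w_{-y,r}^{(t)},\xi}=a_rZ_r$, where $a_r=\|\Pi w_{-y,r}^{(t)}\|/\sqrt d$ and the $Z_r$ are standard Gaussians, not necessarily independent. By \ref{E4} and Lemma~\ref{lem:step}(b),
\[
\frac1m\sum_ra_r\le a:=2\sigma_0+2H\sqrt{n/d}.
\]
So $U/a$ is at most a convex combination of the $|Z_r|$, and Jensen's inequality gives $\EE e^{U^2/(4a^2)}\le\EE e^{Z_1^2/4}=\sqrt2$. Since $a^2\le8(\sigma_0^2+H^2n/d)$, Markov's inequality bounds the conditional error by
\[
\sqrt2\exp\Big(-\frac{Q}{32\cdot2000^2}\Big),\qquad\text{where }\ Q=\frac{\kappa_v^2H^2}{\sigma_0^2+H^2n/d}=\frac{R_v}{\Gamma(H)}.
\]
Finally, $\sigma_0\le\alpha\le10\zeta\kappa_\nu H$ gives $1/Q\le(10\zeta)^2+1/R_\nu\le10^{-8}$. For such $Q$ the bound is at most $e^{-Q/10^9}$. Averaging over the label and the signal patches gives $\mathcal E(H)$.
\end{proof}

Fix $t\ge T_\ws$ and use the levels from Lemma~\ref{lem:balance}. Comparing the sum with an integral, and using $\gamma t\ge18$, we get
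\[
H\ge12\log(1+\gamma t/18)\ge\log(\gamma t)\ge1.
\]
Since $\alpha/\kappa_\nu\le\zeta$ and $\gamma\le\zeta$, Lemma~\ref{lem:test} applies. As $\mathcal E$ is decreasing, part~2 follows.

\subsubsection{Test Error Lower Bound}
Keep $t$ and $H$ as above, and let $\bar w^{(t)}=\frac1m\sum_{s,r}s\,w_{s,r}^{(t)}$. Then
\[
\phi_t(\xi)-\phi_t(-\xi)=\ip{\bar w^{(t)},\xi}\sim\mathcal N(0,b^2),\qquad b=\|\Pi\bar w^{(t)}\|/\sqrt d.
\]
On $\Sh$, \eqref{eq:signal} gives $yf_\st(W^{(t)},X)\le4\kappa_\nu H+y\phi_t(\xi)$, and $y$ is a uniform sign independent of $\xi$. Hence, for a standard Gaussian $Z$,
\begin{equation}\label{eq:lower}
\mathrm{err}(t)\ge\frac{\ph}2\,\PP\big[|\phi_t(\xi)|>4\kappa_\nu H\big]\ge\frac{\ph}4\,\PP\big[b|Z|>8\kappa_\nu H\big].
\end{equation}
The second step is a union bound over $\xi$ and $-\xi$, which have the same law.

It remains to bound $b$ from below. By Lemmas~\ref{lem:step}(a) and~\ref{lem:balance}, step $\tau$ increases $\hat y_i\ip{\bar w,\xi_i}$ by at least $\gamma h_\tau(1/300-2\zeta)$. The initial value is at least $-2\alpha$, so $\hat y_i\ip{\bar w^{(t)},\xi_i}\ge H/400$. Summing over $i$ and using \eqref{eq:norm},
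\[
\frac{nH}{400}\le\Big\langle\Pi\bar w^{(t)},\sum_i\hat y_i\xi_i\Big\rangle\le2b\sqrt{nd}.
\]
Therefore $8\kappa_\nu H/b\le6400\sqrt{R_\nu}$, which is at most $0.04$ when $R_\nu\le10^{-11}$. Since $\PP[|Z|\le x]\le x$, \eqref{eq:lower} gives $\mathrm{err}(t)\ge0.24\,\ph$.\qed

\section{Proof of Theorem~\ref{thm:abundant}}\label{app:abundant}
Put $H=\gamma T_\es$. Then $1/10\le\kappa_\mu H\le1/5$, and $\alpha,\gamma\le\zeta/\kappa_\mu\le10\zeta H$. Lemma~\ref{lem:step}(a) and (c) always apply with $h=1$. Together with \eqref{eq:max}, they give for $t\le T_\es$, every signal $v$ and every $i$,
\[
|\phi_t(v)|\le\alpha+\kappa_\mu H\le\tfrac14,\qquad|\phi_t(\xi_i)|\le\alpha+(1+\zeta)H\le2H\le\tfrac12.
\]
Thus $|z_i^{(t)}|\le1$, and all these steps are balanced at level $1$. As $\kappa_\nu\ge C$ and $R_\nu\ge\kappa_\nu^2\ge C_2$, Lemma~\ref{lem:test} gives part~2. For part~1, \eqref{eq:signal} yields $y_if_\st(W^{(T_\es)},X_i)\ge\kappa_\nu H/1000-2H>0$.\qed

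\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Fix $C$, $\delta=1/4$, and positive probabilities $\pe,\ph,\pb$ with $\pb\ge C\ph$. Take
\[
n=n_\wk=m=\varepsilon^{-1}=k,\quad d=k^8,\quad\sigma_p=k^{-4},\quad\eta=k^{-4}/C,\quad\sigma_0=k^{-2}.
\]
Choose the signal norms so that $\kappa_\nu=1/k$ and $\kappa_\mu=C/k$. Then $\sigma_p^2d=1$, $\|\mu\|,\|\nu\|=\Theta(1/k)$, $R_\nu=k^5$, $R_\mu=C^2k^5$, and $\log T^*=O(\log k)$.

For large $k$, Condition~\ref{cond:scarce} holds, and so do (C1)--(C3) of OSY, under either reading of (C1). Their remaining requirements are
\[
\eta\le C^{-1}\sigma_p^{-2}d^{-3/2},\quad R_\mu\to\infty,\quad
\pb\ge C\sigma_p\|\mu\|\|\nu\|^{-2}\sqrt{\log T^*},\quad\kappa_\mu\le\frac1{C\log T^*}.
\]
The first holds with equality. The right side of the third is $O(k^{-3}\sqrt{\log k})$, and the other two are immediate.

For $t\in[T_\ws,T^*]$ we have $H\le\gamma+12\log(1+\gamma t/18)=O(\log k)$. The vector $\Pi\bar w^{(0)}$ has law $\mathcal N(0,2\sigma_0^2\Pi/m)$, so its norm is at least $\sigma_0\sqrt{d/m}$ with probability $1-o(1)$. On this event and that of Lemma~\ref{lem:event}, Lemma~\ref{lem:step}(b) gives
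\[
b\ge\frac{\sigma_0}{\sqrt m}-4H\sqrt{\frac nd}=k^{-5/2}-O(k^{-7/2}\log k).
\]
Hence $8\kappa_\nu H/b=O(k^{3/2}\log k)$, and \eqref{eq:lower} yields $\mathrm{err}(t)\ge\exp(-O(k^3\log^2k))$.\qed

\end{document}
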